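# A SHORT PROOF OF ATTOUCH'S THEOREM FOR MOSCO LIMITS OF EQUI-PRIMAL-LOWER-NICE FUNCTIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be equi-primal-lower-nice at a point $\bar x$ of a Hilbert space, with $\{f_n(\bar x)\}$ bounded, and let $f_n$ Mosco epi-converge near $\bar x$ to a function $f>-\infty$. By a theorem of Levy, Poliquin and Thibault, $f$ is primal-lower-nice at $\bar x$, and near $\bar x$ the graphs of the Clarke subdifferentials of $f_n$ converge to that of $f$. We prove this by two elementary minimizations based on Stegall's variational principle. The proof needs no Moreau-Yosida approximation, no convex Attouch theorem, no sum rule, and no limiting or singular subgradients. The same tools give their Attouch-Wets version, for sequences equi-bounded below, and their partial converse, under a normalization condition.

## 1. INTRODUCTION

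Second-order nonsmooth analysis often requires passing from the convergence of functions to the convergence of their subgradients. For convex functions on a reflexive space this is done by Attouch's Theorem [1]. Poliquin [14] carried it over to primal-lower-nice functions on $\mathbb R^n$, and Levy, Poliquin and Thibault [11] treated Hilbert spaces. Our purpose is to simplify their proof.

Throughout, $X$ is a real Hilbert space and functions take values in $\mathbb R\cup\{+\infty\}$. Closed and open balls are written $B(x,r)$ and $B^\circ(x,r)$. The proximal and Clarke subdifferentials, recalled in Section 2, are $\partial_pf$ and $\partial f$. For sets $C_n$, the limits and the cluster points of sequences $c_n\in C_n$ form the closed sets $\liminf C_n$ and $\limsup C_n$. Painlevé-Kuratowski convergence $C_n\to^{pk}C$ *on* a set $W$ means that these two sets and $C$ have the same intersection with $W$. Limits are in norm unless stated otherwise. Mosco and Attouch-Wets convergence are recalled in Sections 3 and 4.

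A function $f$, finite at $\bar x$ and lower semicontinuous (lsc) near $\bar x$, is *primal-lower-nice at* $\bar x$ if there are $\lambda,c,T>0$ such that
$$f(y)\ge f(x)+\langle u,y-x\rangle-(t/2)\|y-x\|^2$$
for all $x,y\in B(\bar x,\lambda)$, $t\ge T$ and $u\in\partial_pf(x)$ with $\|u\|\le ct$. A sequence is *equi-primal-lower-nice at* $\bar x$ if its terms are lsc and have this property with common constants. Lower semicontinuity of a local limit is understood locally, since local convergence says nothing about the limit elsewhere.

The main theorem of [11], Theorem 3.5 there, concerns such a sequence, equi-bounded below near $\bar x$ and with $\{f_n(\bar x)\}$ bounded. It says that if $f_n$ Mosco epi-converges to $f$ near $\bar x$, then $f$ is primal-lower-nice at $\bar x$ and, for some $r>0$,
$$\operatorname{gph}\partial f_n\to^{pk}\operatorname{gph}\partial f\quad\text{on }B^\circ(\bar x,r)\times X. \tag{1.1}$$

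The proof in [11] goes through local Moreau-Yosida approximates. These are convex up to a quadratic by a result of Thibault and Zagrodny [17]. One shows that they Mosco converge, adds a barrier, applies Attouch's Theorem, and transfers the subgradients back. A monotonicity characterization then shows that $f$ is primal-lower-nice. The equality $\partial f=\partial_pf$ comes from Loewen's representation [12] of $\partial f$ by limiting and singular subgradients.

The shortest other route we know uses the stability theory of Geoffroy and Lassonde [6], [7]; see also [10]. It approximates subgradients of the limit by way of slice convergence, uniform infima, stability of slopes and a fuzzy sum rule. The identification of the Clarke subdifferential must still be supplied separately.

Here each of these two tasks is done by one minimization.

1. To approximate a proximal subgradient of $f$, we subtract its supporting quadratic from $f_n$, add a square, and minimize (Lemma 3.2).
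2. To identify the Clarke subgradients, we minimize $f$ plus a multiple of the squared distance to a small ball. This shows that chords of the epigraph stay quadratically close to it (Lemma 2.2), and Clarke's definition then applies directly.

The result is Theorem 3.3, which holds on the whole open set where the hypotheses do. It contains the main theorem of [11] (Corollary 3.4). The rest of the paper is not needed for that proof. It recovers the partial converse of [11] (Theorem 3.5), the Attouch-Wets version (Theorem 4.1), and the applications to proto-derivatives (Corollary 4.2).

The theorems are essentially those of [11], and several ideas in the proofs have precedents. Obtaining nearby subgradients from a variational principle is the method of [2] and [6]; a quantitative relative for weakly convex functions is [5, Theorem 5.1]. The passage to the limit in Proposition 3.1 is that of [11, Proposition 3.1]. Chord estimates like Lemma 2.2 are familiar for prox-regular sets. See Konstantinov and Zlateva [8], and [9] for epigraphs of uniformly lower regular functions.

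## 2. SUBGRADIENTS OF PRIMAL-LOWER-NICE FUNCTIONS

Both subdifferentials are empty outside $\operatorname{dom}f$. For $x\in\operatorname{dom}f$, we have $u\in\partial_pf(x)$ if for some $t,r>0$
$$f(y)\ge f(x)+\langle u,y-x\rangle-t\|y-x\|^2\quad\text{for all }y\in B(x,r).$$
Let $d$ be the distance to $\operatorname{epi}f$ in the Hilbert space $X\times\mathbb R$, let $p=(x,f(x))$, and put
$$d^\circ(p;h)=\limsup_{p'\to p,\ s\downarrow0}\frac{d(p'+sh)-d(p')}{s},\qquad \partial d(p)=\{\nu\mid\langle\nu,\cdot\rangle\le d^\circ(p;\cdot)\}.$$
Then $u\in\partial f(x)$ means that $(u,-1)$ lies in the Clarke normal cone, which is the closure of the convex cone $\mathbb R_+\partial d(p)$; see [3, §2.4]. One always has $\partial_pf\subset\partial f$.

Beyond such basic facts we use one result.

**Stegall's principle** ([16]; see also [4, Chapter 1]). *Let $g$ be lsc, bounded below and somewhere finite on a closed ball $B\subset X$. Then there are vectors $v$ of arbitrarily small norm such that $g-\langle v,\cdot\rangle$ attains its minimum on $B$.*

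Minimizers yield subgradients. If $f(z)$ is finite, expanding the square shows that
$$z\text{ locally minimizes }f+t\|\cdot-w\|^2-\langle v,\cdot\rangle\ \Longrightarrow\ v+2t(w-z)\in\partial_pf(z). \tag{2.1}$$

It is convenient to merge the constants $c$ and $T$.

**Definition 2.1.** Let $U\subset X$ be open and $K>0$. We call $f$ *$K$-nice on $U$* if it is lsc on $U$ and
$$f(y)\ge f(x)+\langle u,y-x\rangle-K(1+\|u\|)\|y-x\|^2 \tag{2.2}$$
for all $x,y\in U$ and $u\in\partial_pf(x)$.

A function that is primal-lower-nice at $\bar x$ is $K$-nice on a small open ball about $\bar x$, with $K=\frac12\max\{T,1/c\}$: take $t=2K(1+\|u\|)$. For an equi-primal-lower-nice sequence, the ball $B^\circ(\bar x,\lambda)$ serves for all terms. Conversely, a $K$-nice function on $U$ is primal-lower-nice at each point of $U\cap\operatorname{dom}f$, with $T=4K$ and $c=1/(4K)$.

**Lemma 2.2.** *Let $f$ be $K$-nice on $U$ and bounded below on $B(x,4r)\subset U$, where $0<8Kr\le1$. If $p_i=(y_i,a_i)\in\operatorname{epi}f$ and $y_i\in B(x,r)$ for $i=0,1$, then*
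$$d\big((1-s)p_0+sp_1\big)\le4Ks\|y_1-y_0\|^2\qquad(0\le s\le1).$$

*Proof.* Put $(w,a)=(1-s)p_0+sp_1$, $\rho=2Ks\|y_1-y_0\|^2\le r$ and $D=B(w,\rho)$. Stegall's principle gives $v_k\to0$ and minimizers $z_k$ of
$$f+k\operatorname{dist}(\cdot,D)^2-\langle v_k,\cdot\rangle\quad\text{on }B(w,3r).$$
Let $\delta_k=\|z_k-w\|$. Comparison with $y_0$ gives $k(\delta_k-\rho)_+^2\le k(2r-\rho)^2+O(1)$, so $\delta_k<3r$ for large $k$.

Let $\pi_k$ be the projection of $z_k$ on $D$, and put $u_k=2k(\pi_k-z_k)$. Since $\operatorname{dist}(\cdot,D)\le\|\cdot-\pi_k\|$ with equality at $z_k$, (2.1) gives $u_k+v_k\in\partial_pf(z_k)$. The vector $u_k$ points from $z_k$ to $w$, so
$$\|u_k\|=2k(\delta_k-\rho)_+,\qquad\langle u_k,w-z_k\rangle=\|u_k\|\delta_k .$$
Also, because $K\delta_k\le1/2$,
$$(1-s)\|y_0-z_k\|^2+s\|y_1-z_k\|^2=\delta_k^2+s(1-s)\|y_1-y_0\|^2\le\frac{\delta_k+\rho}{2K}.$$
Apply (2.2) at $(z_k,u_k+v_k)$ with $y=y_0$ and $y=y_1$, and average with weights $1-s$ and $s$:
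$$\begin{aligned}a&\ge f(z_k)+\|u_k\|\delta_k-(1+\|u_k\|)\frac{\delta_k+\rho}2-o(1)\\&=f(z_k)+k(\delta_k-\rho)_+^2-\frac{\delta_k+\rho}2-o(1).\end{aligned}$$
As $f(z_k)$ is bounded below, this gives first $\limsup\delta_k\le\rho$ and then $\limsup f(z_k)\le a+\rho$. Hence $d(w,a)\le2\rho$. $\square$

**Theorem 2.3** (cf. [11, Theorem 2.4]). *If $f$ is $K$-nice on $U$, then $\partial f=\partial_pf$ on $U$.*

*Proof.* Let $x\in U\cap\operatorname{dom}f$. By lower semicontinuity there is an $r$ as in Lemma 2.2. Take $y\in B(x,r)\cap\operatorname{dom}f$ and put $p=(x,f(x))$, $q=(y,f(y))$.

Given $p'$ and $s>0$, choose $p_0=(y_0,a_0)\in\operatorname{epi}f$ with $\|p'-p_0\|\le d(p')+s^2$. Then $p_0\to p$ as $p'\to p$ and $s\downarrow0$. Comparing $p'+s(q-p)$ with $(1-s)p_0+sq$, we eventually get from the lemma
$$d(p'+s(q-p))\le d(p')+s^2+s\|p_0-p\|+4Ks\|y-y_0\|^2 .$$
Thus $d^\circ(p;q-p)\le4K\|y-x\|^2$, and each $(\xi,-\alpha)\in\partial d(p)$ satisfies
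$$\langle\xi,y-x\rangle-\alpha(f(y)-f(x))\le4K\|y-x\|^2 .$$
If $\alpha>0$, this says that $\xi/\alpha\in\partial_pf(x)$. By definition, every $u\in\partial f(x)$ is a limit of such quotients. Finally, $\partial_pf(x)$ is closed by (2.2). $\square$

## 3. MOSCO CONVERGENCE

The sequence $f_n$ *Mosco epi-converges* to $f$ on an open set $U$ if, for every $x\in U$,
$$f(x)\le\liminf f_n(x_n)\quad\text{for all }x_n\in U\text{ converging weakly to }x, \tag{3.1}$$
$$f(x)\ge\limsup f_n(x_n)\quad\text{for some }x_n\to x. \tag{3.2}$$
A sequence as in (3.2) is called a *recovery sequence*. For *strong epi-convergence*, (3.1) is required only when $x_n\to x$ in norm. Either form of (3.1) passes to subsequences, by filling the missing terms with $x$.

**Proposition 3.1.** *Let $f_n$ be $K$-nice on $U$ and strongly epi-converge on $U$ to a function $f$ that is finite somewhere in $U$. Suppose that*
$$(U\times X)\cap\operatorname{gph}\partial_pf\subset\liminf\operatorname{gph}\partial_pf_n. \tag{3.3}$$
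*Then $f$ is $K$-nice on $U$, and $\operatorname{gph}\partial f_n\to^{pk}\operatorname{gph}\partial f$ on $U\times X$.*

*Proof.* Within $U\times\mathbb R$, the epigraph of $f$ coincides with the closed set $\liminf\operatorname{epi}f_n$. So $f$ is lsc on $U$.

Let $(x_n,u_n)\in\operatorname{gph}\partial_pf_n$ converge along a subsequence to $(x,u)\in U\times X$. Given $y\in U$, write (2.2) for $f_n$ at $(x_n,u_n)$, tested on a recovery sequence for $y$. In the limit,
$$f(y)\ge f(x)+\langle u,y-x\rangle-K(1+\|u\|)\|y-x\|^2 .$$
Hence $f(x)$ is finite and $u\in\partial_pf(x)$. Together with (3.3), this proves the convergence of the proximal graphs, and also (2.2) for $f$. Theorem 2.3 now replaces $\partial_p$ by $\partial$. $\square$

It remains to verify (3.3). For the main theorem, the data $x_n,u_n,a_n$ in the next lemma are constant. They will vary in Section 4.

**Lemma 3.2.** *Let $r,t>0$, let $x_n\in X$ and $a_n\in\mathbb R$, let $\{u_n\}\subset X$ be bounded, and put*
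$$q_n(y)=a_n+\langle u_n,y-x_n\rangle-t\|y-x_n\|^2 .$$
*Suppose that $g_n$ is lsc on $B(x_n,r)$ and that*

(a) $\liminf_n\inf_{B(x_n,r)}(g_n-q_n)\ge0$,

(b) $\operatorname{dist}((x_n,a_n),\operatorname{epi}g_n)\to0$.

*Then $\operatorname{dist}((x_n,u_n),\operatorname{gph}\partial_pg_n)\to0$.*

*Proof.* Put $h_n=g_n-q_n$. By (b) there are $y_n$ with $y_n-x_n\to0$ and $\limsup h_n(y_n)\le0$. For large $n$, Stegall's principle gives $v_n\to0$ and minimizers $z_n$ of
$$h_n+\|\cdot-x_n\|^2-\langle v_n,\cdot\rangle\quad\text{on }B(x_n,r).$$
Comparison with $y_n$ yields
$$\|z_n-x_n\|^2\le h_n(y_n)-h_n(z_n)+\|y_n-x_n\|^2+2r\|v_n\|,$$
so $z_n-x_n\to0$ by (a). Thus $z_n$ is eventually interior to the ball, and (2.1) gives
$$u_n+v_n+2(t+1)(x_n-z_n)\in\partial_pg_n(z_n).\qquad\square$$

**Theorem 3.3.** *Let $f_n$ be $K$-nice on an open set $U$ and Mosco epi-converge on $U$ to a function $f$ that is finite somewhere in $U$. Then $f$ is $K$-nice on $U$, and*
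$$\operatorname{gph}\partial f_n\to^{pk}\operatorname{gph}\partial f\quad\text{on }U\times X.$$

*Proof.* Let $x\in U$ and $u\in\partial_pf(x)$. Choose $t,r>0$ such that $B(x,r)\subset U$ and, on this ball,
$$f\ge q:=f(x)+\langle u,\cdot-x\rangle-t\|\cdot-x\|^2 .$$
We apply Lemma 3.2 with $g_n=f_n$ and $q_n=q$. Condition (b) follows from (3.2).

If (a) failed, there would be $\varepsilon>0$ and, along a subsequence, points $y_n\in B(x,r)$ with $f_n(y_n)\le q(y_n)-\varepsilon$. We may assume that $y_n$ converges weakly to some $y\in B(x,r)$. The continuous concave function $q$ is weakly upper semicontinuous, so (3.1) gives $f(y)\le q(y)-\varepsilon$, a contradiction.

The lemma therefore yields (3.3), and Proposition 3.1 applies. $\square$

**Corollary 3.4** ([11, Theorem 3.5]). *Let $\{f_n\}$ be equi-primal-lower-nice at $\bar x$ with $\{f_n(\bar x)\}$ bounded, and let $f_n$ Mosco epi-converge to $f$ on a neighborhood of $\bar x$. Then $f$ is primal-lower-nice at $\bar x$, and (1.1) holds for some $r>0$.*

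*Proof.* By (3.1), $f(\bar x)$ is finite. Apply Theorem 3.3 on a small ball $B^\circ(\bar x,r)$, using the remarks after Definition 2.1. $\square$

This completes the proof of the main theorem. The common lower bound assumed in [11] guarantees our convention $f>-\infty$ near $\bar x$, and is not otherwise needed.

We turn to the partial converse, [11, Theorem 3.6]. Its normalization is printed there with $f(\bar x_n)$. We read this as $f_n(\bar x_n)$, since otherwise one could add a constant to every $f_n$. The proof combines proximal minimization, as in [11] and [13], with summation along chains in the manner of Rockafellar [15].

**Theorem 3.5.** *Let $f_n$ be $K$-nice on an open set $U\ni\bar x$. Let $f$ be lsc on $U$ and finite at $\bar x$, with $\operatorname{gph}\partial f_n\to^{pk}\operatorname{gph}\partial f$ on $U\times X$. Suppose there are $\bar x_n\to\bar x$ with $f_n(\bar x_n)\to f(\bar x)$, and a bounded sequence $\bar u_n\in\partial f_n(\bar x_n)$. Then, on some open ball about $\bar x$, $f_n$ strongly epi-converges to $f$ and $f$ is $K$-nice.*

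*Proof.* Choose $r>0$ with $16Kr\le1$ such that $f$ is bounded below on $B=B(\bar x,3r)\subset U$. Put $V=B^\circ(\bar x,r)$, and fix $t_0\ge4K$ with $t_0r^2>f(\bar x)-\inf_Bf$.

For $t\ge t_0$, call $\gamma=(z,u)$ a *$t$-pair over* $w\in V$ if $z$ minimizes $f+t\|\cdot-w\|^2$ on $B$ and $u=2t(w-z)$. A linear perturbation only moves $w$, so by Stegall's principle $t$-pairs exist over a dense subset of $V$. Comparison with $\bar x$ gives $\|z-w\|<2r$. Hence $u\in\partial_pf(z)$ and $K(1+\|u\|)\le t/2$.

For each such $\gamma$, use Theorem 2.3 to fix $(z_n,u_n)\to\gamma$ in $\operatorname{gph}\partial_pf_n$, and put $c_n(\gamma)=f_n(z_n)-f(z)$. If $y_n\to y\in U$, then (2.2) gives
$$\begin{aligned}\liminf\,[f_n(y_n)-c_n(\gamma)]&\ge f(z)+\langle u,y-z\rangle-\tfrac t2\|y-z\|^2\\&\ge f(z)+t\|z-w\|^2-t\|y-w\|^2 .\end{aligned} \tag{3.4}$$

*Claim.* There are constants $c_n$ such that $c_n(\gamma)-c_n\to0$ for every $t\ge t_0$ and every $t$-pair $\gamma$.

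*Proof of Claim.* Let $\gamma'=(z',u')$ be a $t$-pair over $w'$. Minimality of $z'$ gives
$$f(z)-f(z')\ge\langle u',z-z'\rangle-t\|z-z'\|^2 .$$
Combining this with the first line of (3.4), for $y_n=z_n'$, we obtain
$$\liminf\,[c_n(\gamma')-c_n(\gamma)]\ge2t\langle w-w',z'-z\rangle+\tfrac t2\|z'-z\|^2\ge-2t\|w-w'\|^2 .$$
Subdivide $[w,w']$ and perturb the inner nodes. This joins $\gamma$ to $\gamma'$ by a finite chain of $t$-pairs over points $w_i$, with $\sum\|w_{i+1}-w_i\|^2$ as small as we please. Summing along the chain and using symmetry gives $c_n(\gamma')-c_n(\gamma)\to0$.

Now take a $t_0$-pair $\gamma_0=(\hat z,\hat u)$ over a point close enough to $\bar x$. Comparison with $\bar x$ and the choice of $t_0$ give $\hat z\in V$. So for every $t\ge t_0$, $\gamma_0$ is a $t$-pair over $\hat z+\hat u/(2t)\in V$. The Claim follows with $c_n=c_n(\gamma_0)$.

Fix $y\in V$. For integers $k\ge t_0$, choose $k$-pairs $(z^k,u^k)$ over points $w^k$ with $k\|w^k-y\|^2\to0$. Then
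$$m_k:=f(z^k)+k\|z^k-w^k\|^2\le f(y)+o(1).$$
Along any subsequence on which $m_k$ is bounded above, $z^k\to y$. Lower semicontinuity therefore gives $m_k\to f(y)$. By (3.4) and the Claim, $\liminf[f_n(y_n)-c_n]\ge f(y)$ whenever $y_n\to y$.

If $f(y)$ is finite, then $(z^k,f(z^k))\to(y,f(y))$. By the Claim these points lie in the closed set $\liminf\operatorname{epi}(f_n-c_n)$, so $y$ has a recovery sequence. Thus $f_n-c_n$ strongly epi-converges to $f$ on $V$.

Finally, test (2.2) at $(\bar x_n,\bar u_n)$ on a recovery sequence for $\bar x$. This gives $\limsup[f_n(\bar x_n)-c_n]\le f(\bar x)$, and the lower limit is at least $f(\bar x)$. Hence $c_n\to0$. By Proposition 3.1, $f$ is $K$-nice on $V$. $\square$

## 4. ATTOUCH-WETS CONVERGENCE

Write $e(A,C)=\sup_{a\in A}\operatorname{dist}(a,C)$, with $e(\emptyset,C)=0$. Sets $C_n$ *Attouch-Wets converge* to $C$ if $e(D\cap C_n,C)\to0$ and $e(D\cap C,C_n)\to0$ for every bounded $D$. Functions converge in this sense when their epigraphs do. If the limit is lsc, this implies strong epi-convergence.

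**Theorem 4.1.** *Let $f_n$ be $K$-nice and equi-bounded below on an open set $U$. Suppose that $f_n$ Attouch-Wets converges to an lsc function $f$ that is finite somewhere in $U$. Then the conclusions of Theorem 3.3 hold. Moreover, let $D\subset X\times X$ be bounded, and suppose there is $r>0$ with $B(x,2r)\subset U$ for all $(x,u)\in D$. Then*
$$e(D\cap\operatorname{gph}\partial f,\operatorname{gph}\partial f_n)\to0,\qquad e(D\cap\operatorname{gph}\partial f_n,\operatorname{gph}\partial f)\to0. \tag{4.1}$$

*Proof.* Let $(k_n,g_n)$ stand for either $(f,f_n)$ or $(f_n,f)$, possibly along a subsequence.

*Claim.* Let $r,t>0$, let $(x_n,u_n,a_n)$ be bounded with $a_n=k_n(x_n)$, and define $q_n$ as in Lemma 3.2. If $k_n\ge q_n$ on $B(x_n,2r)\subset U$, then $\operatorname{dist}((x_n,u_n),\operatorname{gph}\partial_pg_n)\to0$.

*Proof of Claim.* Condition (b) of Lemma 3.2 is immediate. If (a) failed, then along a subsequence we would have a bounded sequence $(y_n,q_n(y_n)-\varepsilon)\in\operatorname{epi}g_n$, with $y_n\in B(x_n,r)$ and $\varepsilon>0$. Attouch-Wets convergence gives $y_n'$ with $y_n'-y_n\to0$ and
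$$k_n(y_n')\le q_n(y_n)-\varepsilon+o(1)=q_n(y_n')-\varepsilon+o(1).$$
This contradicts $k_n\ge q_n$, and the Claim is proved.

With $k_n=f$ and constant data, the Claim gives (3.3). So Proposition 3.1 applies.

For (4.1), take any $(x_n,u_n)\in D\cap\operatorname{gph}\partial k_n$ along a subsequence. By Theorem 2.3 and (2.2), $k_n\ge q_n$ on $U$, where $a_n=k_n(x_n)$ and $t=K(1+\sup\|u_n\|)$. Testing this at a point of $U\cap\operatorname{dom}f$, or on a recovery sequence for that point, bounds $a_n$ above. The common lower bound, which $f$ inherits by (3.2), bounds $a_n$ below. The Claim now gives (4.1). $\square$

To recover [11, Theorem 4.3], take $U=B^\circ(\bar x,2\alpha)$ with $\alpha$ small, and let $D$ be a bounded subset of $B^\circ(\bar x,\alpha)\times X$. Points close to $D$ lie in $U\times X$, so the target graphs in (4.1) may be restricted to $U\times X$.

**Corollary 4.2** (cf. [11, Theorems 3.8 and 4.4]). *Let $f$ be primal-lower-nice at $\bar x$, let $\bar v\in\partial f(\bar x)$, and put*
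$$\phi_\tau(\xi)=\frac{f(\bar x+\tau\xi)-f(\bar x)-\tau\langle\bar v,\xi\rangle}{\tau^2},\qquad\Gamma_\tau(\xi)=\frac{\partial f(\bar x+\tau\xi)-\bar v}{\tau}.$$
*Suppose that, as $\tau\downarrow0$, $\phi_\tau$ converges to a proper lsc function $\phi$ in the Mosco (respectively, Attouch-Wets) sense. Then $\phi$ is primal-lower-nice at each point of its domain, and $\operatorname{gph}\Gamma_\tau$ converges to $\operatorname{gph}\partial\phi$ in the Painlevé-Kuratowski (respectively, Attouch-Wets) sense.*

*Proof.* Let $f$ be $K$-nice near $\bar x$, put $K'=K(1+\|\bar v\|)$, and fix $R>0$. We have $\omega\in\partial_p\phi_\tau(\xi)$ exactly when $\bar v+\tau\omega\in\partial_pf(\bar x+\tau\xi)$. By (2.2) and Theorem 2.3, for small $\tau$ the function $\phi_\tau$ is $K'$-nice on $B^\circ(0,R)$, and on that ball $\phi_\tau\ge-K'R^2$ and $\partial\phi_\tau=\Gamma_\tau$. Also $\phi(0)$ is finite, since $\phi_\tau(0)=0$. Apply Theorem 3.3 or Theorem 4.1 along any sequence $\tau_n\downarrow0$. As $R$ is arbitrary, the result follows. $\square$

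## REFERENCES

1. H. Attouch, *Variational convergence for functions and operators*, Pitman, 1984.
2. H. Attouch and G. Beer, *On the convergence of subdifferentials of convex functions*, Arch. Math. **60** (1993), 389–400.
3. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, 1983.
4. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth analysis and control theory*, Springer, 1998.
5. D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, arXiv:1810.07590.
6. M. Geoffroy and M. Lassonde, *On a convergence of lower semicontinuous functions linked with the graph convergence of their subdifferentials*, Constructive, Experimental, and Nonlinear Analysis (Limoges, 1999), Amer. Math. Soc., 2000, pp. 93–109.
7. ———, *Stability of slopes and subdifferentials*, Set-Valued Anal. **11** (2003), 257–271.
8. M. Konstantinov and N. Zlateva, *Direct proofs of intrinsic properties of prox-regular sets in Hilbert spaces*, J. Appl. Anal. **29** (2023), 143–149.
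9. ———, *Epigraphical characterization of uniformly lower regular functions in Hilbert spaces*, J. Convex Anal. **30** (2023), 1139–1153.
10. M. Lassonde, *Subdifferential stability and subdifferential sum rules*, arXiv:1812.11464.
11. A. B. Levy, R. A. Poliquin and L. Thibault, *Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings*, Trans. Amer. Math. Soc. **347** (1995), 1269–1294.
12. P. D. Loewen, *The proximal subgradient formula in Banach space*, Canad. Math. Bull. **31** (1988), 353–361.
13. R. A. Poliquin, *Integration of subdifferentials of nonconvex functions*, Nonlinear Anal. **17** (1991), 385–398.
14. ———, *An extension of Attouch's Theorem and its application to second-order epi-differentiation of convexly composite functions*, Trans. Amer. Math. Soc. **332** (1992), 861–874.
15. R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.
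16. C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. **236** (1978), 171–176.
17. L. Thibault and D. Zagrodny, *Integration of subdifferentials of lower semicontinuous functions on Banach spaces*, J. Math. Anal. Appl. **189** (1995), 33–58.
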